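# Block Verification by Reflection, and the Limits of Free Drafting

Claude

*Autonomous unpublished manuscript*

## Abstract

Block verification is the optimal valid rule for verifying one draft in speculative sampling. Soen et al. (2026) brought it to diffusion models using a random, numerically sampled residual, and argued that the simpler reflection correction is incompatible with it. We show that the obstruction lies in the choice of acceptance coins. With different coins, the usual reflection gives exactly the same law of accepted length and output, and so does every other maximal coupling. For Gaussian steps with a common isotropic covariance, we find all isometries that can serve as the correction. The choice matters for the Free Drafter, which reuses the score at the rejected sample. For Lipschitz scores, we bound the block efficiency of every valid verifier paired with a drafter that fixes its scores at the start of a round. On standard Gaussian data, with dimension $d\to\infty$ and a number of steps $K$ proportional to $\sqrt d$, we give a sampler attaining this bound. In the same limit, switching to reflection alone reduces the target calls of the sampler of Soen et al. by a factor that approaches $2$ when $K/\sqrt d$ is small.

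## 1 Introduction

Sampling from a diffusion model takes many sequential evaluations of a large network. Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) shortens this computation without changing its output law. A cheap drafter proposes several steps, the network scores them in parallel, and a verifier keeps a prefix and corrects the next step.

Two verifiers are the starting point of this paper. De Bortoli et al. (2025) and Hu et al. (2025) test the steps one at a time and correct the first rejected sample by a reflection. Soen et al. (2026) use the block verification of Sun et al. (2025), which keeps longer prefixes. Their correction is a fresh draw from a residual distribution, obtained by numerically inverting a distribution function. They motivate it with an impossibility result for invertible deterministic corrections with constant Jacobian, a class that includes reflections.

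We ask how far that impossibility extends, and what the fresh draw costs. The impossibility is tied to one implementation, in which the coin that can end the round at step $j$ ignores the $j$th draft sample. Once the coin may depend on that sample, reflection works. The cost appears in the Free Drafter, which starts the next round from the score at the rejected sample. A fresh draw lands about $\sqrt{2d}$ noise standard deviations from that sample, whereas a reflection moves it along a single direction.

Our contributions are as follows.

- *Block verification by reflection*: Every maximal coupling can supply the correction in block verification. The new coins use only pointwise likelihood ratios (Proposition 2, Algorithm 1).
- *The exact range of isometric corrections*: For Gaussian steps with common isotropic covariance, we classify the admissible isometries. One of them is within a factor of two of the smallest possible displacement (Propositions 3 and 4).
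- *A limit for self-speculation*: For Lipschitz scores, we bound the progress of any valid round whose drafter fixes its scores in advance (Proposition 5). We also reproduce the rounds of the Frozen Drafter with close to one call each instead of two, when the step size is small and the draft size and one-step mismatch are bounded (Proposition 6).
- *A sharp example*: On high-dimensional standard Gaussian data, these two results match. The sampler of Soen et al. falls short of the optimum by a factor that tends to $2$ on coarse grids (Proposition 7).

**Notation.** The drafter is $p$, the target is $q$, and the draft size is $\gamma$. Draft samples carry a hat. We write $x_+=\max\{0,x\}$ and $x_{i:j}=(x_i,\dots,x_j)$. The standard normal density, in any dimension, is $\varphi$, and the scalar distribution function is $\Phi$.

**Table 1.** The verifiers compared in this paper. Displacement is the distance from the rejected sample to its correction, in units of the step noise. The vector $\Delta$ is defined in (2).

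| Approach | Verification | Correction | Displacement |
|---|---|---|---|
| De Bortoli et al.; Hu et al. | Sample | Reflection | Along $\Delta$ only |
| Soen et al. | Block | Fresh draw | Mean square at least $2(d-1)$ |
| Algorithm 1 | Block | Reflection | Along $\Delta$ only |
| Section 3.2 | Block | Boundary reflection | Mean at most $\lVert\Delta\rVert+\sqrt{2\pi}$ |

## 2 Speculative Diffusions

**Diffusion models.** Take a noising process on $\mathbb R^d$ with drift $f_tx$ and diffusion coefficient $g_t>0$. Discretizing its reversal with churn $\varepsilon>0$ and $K$ steps of size $\delta=1/K$ gives the target chain $Y_0\sim\mathcal N(0,I)$,
$$
Y_{k+1}\sim\mathcal N\big(m^q_k(Y_k),\sigma_k^2I\big),\qquad m_k^q(y)=\mu_k(y)+\sigma_k\theta_k\,s_k(y). \tag{1}
$$
Here $s_k$ is the score network at step $k$, and
$$
\mu_k(y)=(1-\delta f_{1-k\delta})y,\qquad \sigma_k=\sqrt\delta\,\varepsilon g_{1-k\delta},\qquad \theta_k=\sqrt\delta\,\frac{1+\varepsilon^2}{2\varepsilon}\,g_{1-k\delta}.
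$$
A *call* is one parallel batch of score evaluations.

**Drafters.** We describe a round starting at step $k$, always conditionally on the history before it. An *open-loop drafter* first chooses vectors $w_1,\dots,w_\gamma$. It then draws independent $Z_j\sim\mathcal N(0,I)$ and sets $\hat X_0=Y_k$ and
$$
\hat X_j=\mu_{k+j-1}(\hat X_{j-1})+\sigma_{k+j-1}(\theta_{k+j-1}w_j+Z_j).
$$
Both drafters studied by Soen et al. are open-loop.

- The *Frozen Drafter* uses $w_j=s_k(Y_k)$. A round costs two calls, one to draft and one to verify.
- The *Free Drafter* uses the score already computed at the sample rejected in the previous round. After a full acceptance, it uses the score at the last draft sample. Each round after the first costs one call.

Let $p_j$ and $q_j$ be the draft and target laws of position $j$ given the earlier positions. They are Gaussians with means $m^p,m^q$ and common covariance $\sigma^2I$, where we suppress the step index. Put
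$$
\Delta_j=\frac{m^p-m^q}{\sigma},\qquad v_j=\|\Delta_j\|,\qquad e_j=\frac{\Delta_j}{v_j},\qquad \ell_j=\frac{q_j(\hat X_j)}{p_j(\hat X_j)}=e^{-Z_j^\top\Delta_j-v_j^2/2}. \tag{2}
$$
If $v_j=0$, then $e_j$ is any fixed unit vector.

**Verification.** A verifier returns $\tau\in\{1,\dots,\gamma+1\}$ and $X_{1:\tau}$, with $X_j=\hat X_j$ for $j<\tau$. The round appends $Y_{k+j}=X_j$ for $j\le\tau$, and its *block efficiency* is $\mathbb E\tau$. Rounds are truncated at step $K$.

A verifier is *valid* if $X_{1:\tau}$, continued with fresh target transitions, has the target law. By backward induction on $k$, any sequence of valid rounds samples (1) exactly. *Sample verification* accepts position $j$ with probability $\min\{1,\ell_j\}$ and stops at the first failure.

Define
$$
\alpha_0=1,\qquad \alpha_j=\min\{1,\alpha_{j-1}\ell_j\}.
$$
Sun et al. (2025) showed that every valid verifier satisfies
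$$
\mathbb P(\tau>j\mid \hat X_{1:j})\le\alpha_j,\qquad 0\le j\le\gamma, \tag{3}
$$
and that block verification attains equality. We call a valid verifier *block-optimal* if it attains equality for all $j$. All block-optimal verifiers produce the same law of $(\tau,X_{1:\tau})$. Appendix A recalls the short proofs.

## 3 Reflection Residuals and Block Verification

We first identify the freedom left in a block-optimal verifier and use it to restore the reflection. We then determine which isometries are possible. The last subsection draws the consequences for drafting.

### 3.1 Changing the Coins

Propositions 1 and 2 hold for arbitrary draft and target kernels on a standard Borel space, with densities taken with respect to $p_j+q_j$. All choices are assumed measurable in the prefix.

A *plan* for $(p,q,\alpha)$ is a measure $\pi(d\hat x,dx)$ whose first marginal is **at most** $(p-\alpha q)_+$ and whose second marginal **equals** $(\alpha q-p)_+$.

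**Proposition 1.** *In a block-optimal verifier, for each $j\le\gamma$, the measure*
$$
\mathbb P(\tau=j,\ \hat X_j\in d\hat x,\ X_j\in dx\mid\hat X_{1:j-1})
$$
*is almost surely a plan for $(p_j,q_j,\alpha_{j-1})$. Conversely, any choice of plans $\pi_j$ is realized by the following block-optimal verifier.*

1. *For $j\le\gamma$, draw a coin $c_j$ and a candidate $X'_j$, using $\hat X_{1:j}$ and independent randomness, so that*
$$
(p_j-\alpha_{j-1}q_j)_+(d\hat x)\ \mathbb P(c_j=1,X_j'\in dx\mid \hat X_{1:j-1},\hat X_j=\hat x)=\pi_j(d\hat x,dx). \tag{4}
$$
2. *Draw $c_{\gamma+1}\sim\mathrm{Bernoulli}(\alpha_\gamma)$ and $X'_{\gamma+1}\sim q_{\gamma+1}$ independently.*
3. *Return $\tau=\max\{j:c_j=1\}$, which exists almost surely, and $X_\tau=X'_\tau$.*

The verifier of Soen et al., with its coin indices shifted by one, uses the product plan. Its coin has bias $r/(r+1-\alpha)$, where $r=\int(\alpha q-p)_+$, and its candidate is independent of the rejected sample. They call this the Decomposition residual. The inequality in the definition of a plan leaves many other choices.

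A maximal coupling of $p$ and $q$ keeps $\hat X\sim p$ with probability $\min\{1,\ell\}$, where $\ell=q(\hat X)/p(\hat X)$. Otherwise it replaces $\hat X$ by a draw from a kernel $J(\hat X,\cdot)$ that carries $(p-q)_+$ to $(q-p)_+$.

**Proposition 2.** *Fix any maximal coupling and any $\alpha\in[0,1]$. If $\ell\ge1$, set the coin to $0$. If $\ell<1$, draw $X'\sim J(\hat X,\cdot)$, put $\bar\ell=p(X')/q(X')$, and give the coin the bias*
$$
h=\frac{1-\ell}{1-\alpha\ell}\cdot\frac{(\alpha-\bar\ell)_+}{1-\bar\ell}. \tag{5}
$$
*This rule satisfies (4) for a plan, and so gives a block-optimal verifier. If the replacement is a deterministic involution exchanging $p$ and $q$, then*
$$
h=\frac{(\alpha-\ell)_+}{1-\alpha\ell}. \tag{6}
$$

The reflection coupling of Bou-Rabee et al. (2020) is such an involution. It gives the following algorithm.

> **Algorithm 1: Reflection block verification**
>
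> 1. For $j=1,\dots,\gamma$, compute $\ell_j$ from (2) and $\alpha_j=\min\{1,\alpha_{j-1}\ell_j\}$.
> 2. Set $h_j=(\alpha_{j-1}-\ell_j)/(1-\alpha_{j-1}\ell_j)$ if $\ell_j<\alpha_{j-1}$, and $h_j=0$ otherwise. Set $h_{\gamma+1}=\alpha_\gamma$.
> 3. Flip independent coins with biases $h_1,\dots,h_{\gamma+1}$. Let $\tau$ be the last success.
> 4. Keep $\hat X_{1:\tau-1}$. If $\tau\le\gamma$, return $X_\tau=m^q+\sigma(I-2e_\tau e_\tau^\top)Z_\tau$. Otherwise draw $X_{\gamma+1}\sim q_{\gamma+1}$.

The correction in Algorithm 1 is deterministic, invertible and volume preserving. For a given draft law, its $(\tau,X_{1:\tau})$ has exactly the law produced by the verifier of Soen et al. Their impossibility result therefore cannot be extended from their coins to block-optimal verifiers in general. Algorithm 1 also needs no evaluation of $\Phi$ and no bisection search.

Formula (6) is not specific to isotropic Gaussians. For two translates of any symmetric noise law, one can use the involution $x\mapsto m^p+m^q-x$. In the ABOBA Langevin integrator treated by Kosmala et al. (2026), the draft and target steps are images of $\mathcal N(m^p,\Sigma)$ and $\mathcal N(m^q,\Sigma)$ under a common injective map. Algorithm 1 applies after whitening. This confirms the closing conjecture of Soen et al. for that integrator run in rounds.

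### 3.2 Which Isometries Are Possible

Fix $p=\mathcal N(m^p,\sigma^2I)$ and $q=\mathcal N(m^q,\sigma^2I)$ with $v=\|\Delta\|>0$, and fix $\alpha=e^{-a}\in(0,1]$. Let $\lambda(x)=\log(q(x)/p(x))$. The reflection in the hyperplane $\{\lambda=b\}$ is
$$
T_b(x)=x+2\sigma\,\frac{\lambda(x)-b}{v^2}\,\Delta .
$$
Algorithm 1 uses $T_0$.

**Proposition 3.** *A plan concentrated on the graph of an isometry $T$ exists if and only if $T=T_b\circ O$, where $0\le b\le a$ and $O$ is an isometry fixing every point of the line through $m^p$ and $m^q$. The coin bias is then determined almost everywhere on $\{\lambda<a\}$:*
$$
h_b(\lambda)=\exp\Big(-\frac{2b(b-\lambda)}{v^2}\Big)\,\frac{(e^{b-a}-e^{\lambda-b})_+}{1-e^{\lambda-a}}. \tag{7}
$$

For $\alpha<1$, none of the functions (7) is constant. A coin that ignores the rejected sample therefore excludes every isometry, in agreement with Soen et al.

We call $T_a$ the *boundary reflection*. Its coin has bias
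$$
h_a(\lambda)=\exp\big(-2a(a-\lambda)/v^2\big)\qquad(\lambda<a),
$$
and we set the bias to $0$ if $\lambda\ge a$ or $v=0$. This is the classical probability that a Brownian bridge from $0$ to $\lambda$, of duration $v^2$, reaches level $a$. The boundary reflection moves the sample nearly as little as possible.

**Proposition 4.** *Condition on $\tau=j\le\gamma$ and on $\hat X_{1:j-1}$, and let $D=\|X_j-\hat X_j\|/\sigma$.*

1. *The boundary reflection has $\mathbb ED\le v_j+\sqrt{2\pi}$ in every dimension.*
2. *Its $D$ is stochastically at most twice the $D$ of any block-optimal verifier, deterministic or randomized.*
3. *The Decomposition residual has $\mathbb ED^2\ge2(d-1)$.*

### 3.3 Self-Speculative Drafters

In this subsection, every $s_k$ is $L$-Lipschitz and every $m_k^q$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Put
$$
\bar\theta=\max_k\theta_k,\qquad \bar\sigma=\max_k\sigma_k,\qquad \kappa=\bar\theta\bar\sigma L\Lambda^\gamma .
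$$
For bounded $f,g$ and fixed $L,\gamma,\varepsilon$, we have $\kappa=O(\delta)$ regardless of $d$.

For $u\in[0,\infty)^\gamma$ and independent standard normals $W_l$, define
$$
S_j(u)=\mathbb E\min_{0\le i\le j}\ \prod_{l=1}^{i}e^{u_lW_l-u_l^2/2},\qquad \tilde S_j(u)=\prod_{l=1}^j2\Phi(-u_l/2),\qquad B(u)=\sum_{j=0}^\gamma S_j(u).
$$
Up to a dimension-free error, these functions determine the block efficiency of every open-loop drafter.

**Proposition 5.** *Consider a round with $k+\gamma<K$ and an open-loop drafter. Let $\bar X_0=Y_k,\bar X_1,\dots$ follow the target chain, and set*
$$
u_j^2=\theta_{k+j-1}^2\,\mathbb E\|w_j-s_{k+j-1}(\bar X_{j-1})\|^2,\qquad (u_j^*)^2=\theta_{k+j-1}^2\operatorname{Tr}\operatorname{Cov}\big[s_{k+j-1}(\bar X_{j-1})\big].
$$
*For $j\le\gamma$, the probability $\mathbb P(\tau>j)$ is within $\kappa\gamma^{3/2}$ of $S_j(u)$ under block-optimal verification, and within $\kappa\gamma^{3/2}$ of $\tilde S_j(u)$ under sample verification. Every open-loop drafter and every valid verifier satisfy*
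$$
\mathbb E\tau\le B(u^*)+\kappa\gamma^{5/2}. \tag{8}
$$

The right side of (8) does not depend on the drafter or the verifier. It covers any reuse or extrapolation of past scores that is fixed before the draft noise is drawn.

In the other direction, a small displacement lets us recover the Frozen Drafter at about half its cost. The verification call reveals $s_k(Y_k)$ anyway, so we can check afterwards whether a free draft may serve as a frozen one.

> **Algorithm 2: One round of the Checked Free Drafter**
>
> The input is $Y_k$ and a stored vector $w'$, which is arbitrary in the first round. Let $n=\min\{\gamma+1,K-k\}$.
>
> 1. Draw $Z'\sim\mathcal N(0,I_{nd})$ and draft $n$ steps with score $w'$ and noise $Z'$. In one call, evaluate the scores at $\hat X_0,\dots,\hat X_n$, omitting step $K$.
> 2. Put $w=s_k(Y_k)$ and $\omega=(\theta_{k+j-1}(w'-w))_{j\le n}$.
> 3. With probability $\min\{1,\varphi(Z'+\omega)/\varphi(Z')\}$, set $Z=Z'+\omega$ and keep the draft. Otherwise set $Z=Z'-2\omega\omega^\top Z'/\|\omega\|^2$, redraft with score $w$ and noise $Z$, and make a second call.
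> 4. Verify the first $\min\{\gamma,n\}$ steps as a draft with score $w$ and noise $Z$, using the boundary reflection. If an extra step is due, take $X_{\gamma+1}=m^q+\sigma Z_{\gamma+1}$.
> 5. If $k+\tau<K$, store $w'=s_{k+\tau}(\hat X_\tau)$.

A call here has at most $\gamma+2$ evaluations, one more than usual.

**Proposition 6.** *Algorithm 2 samples (1) exactly. Its number of rounds $R$ has the same law as for the Frozen Drafter with block verification. Its number of calls $N$ satisfies $N\le2R$ and*
$$
\mathbb EN\le1+\Big(1+\kappa(\gamma+1)^{3/2}(1+\bar v)\Big)\mathbb ER,\qquad \bar v=\frac{\bar\theta}{K}\sum_{k=1}^{K-1}\mathbb E\|s_k(Y_k)-s_{k-1}(Y_{k-1})\|.
$$

## 4 Related Work

**Block verification.** The weights $\alpha_j$, the residual $(\alpha q-p)_+$, the last-success rule and the bound (3) are due to Sun et al. (2025). Thomas et al. (2026) showed that the optimality persists when the verifier knows the full joint laws. Soen et al. (2026) gave the diffusion version. We keep the output law of these works and change the joint law of the rejected sample and its correction. Our plans are a form of partial transport (Caffarelli and McCann, 2010), although we use no results from that theory.

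**Speculative diffusions.** Reflection was introduced to speculative sampling by De Bortoli et al. (2025) and Hu et al. (2025), in both cases with sample verification. De Bortoli et al. proposed reusing scores from the previous round, and Soen et al. named this the Free Drafter and analyzed its cost. Bullo et al. (2026) retain the component of the draft noise orthogonal to $\Delta$ when verifying draft trees level by level. That same feature is responsible for the gain in Section 5. Anari et al. (2025) obtain $\tilde O(\sqrt d)$ rounds for boundedly supported data by recursive sequence-level rejection sampling. Our bounds concern exact constants for one draft of fixed size. For language models, Qiang et al. (2026) study information floors for block drafters, a question related in spirit to (8).

## 5 A Gaussian Example

Take standard Gaussian data with $f\equiv-1$ and $g\equiv\sqrt2$, so that the exact score is $s_k(y)=-y$. Fix $\varepsilon>0$, $\gamma\ge2$ and $\nu>0$, and let $d,K\to\infty$ with
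$$
(1+\varepsilon^2)^2\,d/K^2\to\nu. \tag{9}
$$
In this scaling, acceptance probabilities have nondegenerate limits. For $t\in\{0,1,2\}$, put
$$
u^{(t)}_j=\sqrt{\nu(j-1+t)},\qquad S_j^{(t)}=S_j(u^{(t)}),\qquad \tilde S_j^{(t)}=\tilde S_j(u^{(t)}),\qquad B_t=B(u^{(t)}).
$$
The index $t$ is the effective age, in steps, of the reused score. It is $0$ after a reflection and $1$ after a full acceptance. It is $2$ after a Decomposition draw, because the rejected sample and its correction carry independent noise. Finally, let
$$
\Psi(S)=\sum_{j=0}^\gamma S_j+\frac{(1-S_\gamma)^2}{1-S_\gamma+S_{\gamma-1}}.
$$

**Proposition 7.** *Under (9), the speedup $K/\mathbb E[\text{calls}]$ has the following limits.*

| | Drafter | Verifier | Limit | As $\nu\to\infty$ |
|---|---|---|---|---|
| (a) | Frozen | Any block-optimal | $B_0/2$ | $1$ |
| (b) | Free | Block, Decomposition | Strictly between $B_2$ and $B_1$ | $1$ |
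| (c) | Free | Sample, reflection | $\Psi(\tilde S^{(1)})$ | $2$ |
| (d) | Free | Algorithm 1 | $\Psi(S^{(1)})$ | $2$ |
| (e) | Algorithm 2 | Boundary reflection | $B_0$ | $2$ |

*For every $\nu$, the limit in (d) strictly exceeds those in (a), (b) and (c).*

*Moreover, consider any sampler whose rounds each use one open-loop draft of size $\gamma$, a valid verifier and at least one call. Its speedup has limit superior at most $B_0$, and $B_0\le B_2+2$.*

Row (b) is the sampler proposed by Soen et al. Row (d) has the same drafter and the same cost per round, and is up to twice as fast. Row (e) is optimal within the stated class.

Comparing (b) with (c) also shows that per-round optimality does not control the whole run. For large $\nu$, moving from sample verification with reflection to block verification with Decomposition nearly doubles the number of calls.

## 6 Discussion

Block verification fixes the law of a round's output but leaves open how the correction is coupled to the rejected sample. Any maximal coupling can fill that role, and reflection does so with an elementary coin. When a drafter reuses work done at the rejected sample, this choice affects the total number of calls.

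We report no experiments. Soen et al. measure nearly equal block efficiencies for their two residuals on trained networks, so the gap of Section 5 is not visible in their tables. Our example is not a wall-clock prediction for those models.

Proposition 5 and the expectation bound in Proposition 6 are informative only when $\kappa$ is small, which can fail near the end of denoising. The bound (8) does not cover several drafts per round or verifiers that carry a modified target between rounds. Nor does it cover drafters whose scores react to the current draft; in Section 5, such a drafter could simply reproduce the linear score. It remains open to find the exact minimum displacement inside the factor of two in Proposition 4.

## Appendix A: Plans and Maximal Couplings

**Validity and optimality.** We first recall the argument of Sun et al. in a form that applies to general state spaces. Let $p_{1:j}$ be the law of $\hat X_{1:j}$, and define
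$$
\mathcal A_j=\mathbb P(\tau>j,\ X_{1:j}\in\cdot\,),\qquad \mathcal O_j=\mathbb P(\tau\ge j,\ X_{1:j}\in\cdot\,).
$$
Let $\mathcal L_j$ be the law of the first $j$ states of the output continued with target transitions. Then $\mathcal L_j=\mathcal O_j+(\mathcal L_{j-1}-\mathcal A_{j-1})\otimes q_j$. Hence the verifier is valid if and only if
$$
\mathcal O_j=\mathcal A_{j-1}\otimes q_j,\qquad 1\le j\le\gamma+1. \tag{10}
$$

Suppose the verifier is valid and $\mathcal A_{j-1}\le\alpha_{j-1}p_{1:j-1}$. We have both $\mathcal A_j\le p_{1:j-1}\otimes p_j$ and $\mathcal A_j\le\mathcal O_j\le p_{1:j-1}\otimes\alpha_{j-1}q_j$. The minimum of these two measures is $\alpha_jp_{1:j}$. This proves (3) by induction.

For a block-optimal verifier, (10) determines every $\mathcal O_j$. For $j\le\gamma$ it gives
$$
\mathbb P(\tau=j,X_{1:j}\in\cdot\,)=\mathcal O_j-\mathcal A_j=p_{1:j-1}\otimes(\alpha_{j-1}q_j-p_j)_+ . \tag{11}
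$$
Together with $\mathcal O_{\gamma+1}$, this determines the law of $(\tau,X_{1:\tau})$.

**Proof of Proposition 1.** Equation (11) is the condition on the second marginal. The condition on the first follows from
$$
\mathbb P(\tau=j,\hat X_{1:j}\in\cdot\,)\le p_{1:j}-\mathcal A_j=p_{1:j-1}\otimes(p_j-\alpha_{j-1}q_j)_+ .
$$

Conversely, a rule satisfying (4) exists by disintegration, since the first marginal of $\pi_j$ has density at most one with respect to $(p_j-\alpha_{j-1}q_j)_+$. Let $\mathcal F_j=\sigma(\hat X_{1:j})$, and provisionally set $\tau=0$ if no coin succeeds. We show by backward induction that $\mathbb P(\tau>j\mid\mathcal F_j)=\alpha_j$. For $j=\gamma$ this is the definition of $c_{\gamma+1}$.

Assume the claim at $j\ge1$. Given $\mathcal F_j$, the pair $(c_j,X_j')$ is independent of the later coins, which all fail with probability $1-\alpha_j$. Since $(1-\alpha_j)p_j=(p_j-\alpha_{j-1}q_j)_+$, equation (4) gives
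$$
\mathbb P(\tau=j,\hat X_j\in d\hat x,X_j\in dx\mid\mathcal F_{j-1})=\pi_j(d\hat x,dx).
$$
Adding the event $\{\tau>j\}$, we obtain
$$
\mathbb P(\tau\ge j,X_j\in\cdot\mid\mathcal F_{j-1})=(\alpha_{j-1}q_j-p_j)_++\min\{p_j,\alpha_{j-1}q_j\}=\alpha_{j-1}q_j. \tag{12}
$$
The total mass in (12) is $\alpha_{j-1}$, which is the claim at $j-1$. In particular, $\mathbb P(\tau\ge1)=\alpha_0=1$. Equation (12) is also (10) for $j\le\gamma$, and (10) holds at $\gamma+1$ by construction. ∎

**Proof of Proposition 2.** The measure $(q-p)_+$ is concentrated on $\{p<q\}$, so $\bar\ell<1$ almost surely. Both factors in (5) then lie in $[0,1]$. On $\{\ell<1\}$ we have $(p-\alpha q)_+=(1-\alpha\ell)p$. The left side of (4) is therefore
$$
(p-q)_+(d\hat x)\,J(\hat x,dx)\,\frac{(\alpha q(x)-p(x))_+}{q(x)-p(x)} .
$$
Its first marginal is at most $(p-q)_+\le(p-\alpha q)_+$. Its second marginal is $(\alpha q-p)_+$, because $J$ carries $(p-q)_+$ to $(q-p)_+$. It is thus a plan, and Proposition 1 applies.

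An involution exchanging $p$ and $q$ preserves $p+q$ and exchanges the two densities. It therefore carries $(p-q)_+$ to $(q-p)_+$ and has $\bar\ell=\ell$, which turns (5) into (6). ∎

## Appendix B: Isometric Corrections

Use coordinates $(\lambda,z)$, where $z$ is the component of $(x-m^p)/\sigma$ orthogonal to $e=\Delta/v$. Up to a common constant, $p$ has density $f_p(\lambda)\varphi(z)$ and $q$ has density $e^\lambda f_p(\lambda)\varphi(z)$. Here $f_p$ is the density of $\mathcal N(-v^2/2,v^2)$.

**Proof of Proposition 3.** An isometry is a bijection preserving Lebesgue measure. The first marginal of a plan on its graph must therefore have density $(\alpha q-p)_+\circ T$. By continuity, such a plan exists if and only if
$$
(\alpha q-p)_+\circ T\le(p-\alpha q)_+\quad\text{everywhere}, \tag{13}
$$
and the coin bias is the ratio of the two sides.

If (13) holds, then $T^{-1}$ maps the half-space $\{\lambda>a\}$ into $\{\lambda<a\}$. Nested half-spaces have the same inward normal, so the linear part of $T$ sends $e$ to $-e$. Thus
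$$
T(\lambda,z)=(2b-\lambda,\ Oz+z_0)
$$
for some $b\in\mathbb R$, some orthogonal $O$ and some $z_0$. If $z_0\ne0$, the ratio $\varphi(Oz+z_0)/\varphi(z)$ is unbounded, and (13) fails at any $\lambda<2b-a$. Hence $z_0=0$.

For a map of this form, use the identity
$$
f_p(2b-\lambda)/f_p(\lambda)=\exp\big(-(b-\lambda)(1+2b/v^2)\big).
$$
It shows that (13) is equivalent to
$$
e^{-2b(b-\lambda)/v^2}\,(e^{b-a}-e^{\lambda-b})_+\le(1-e^{\lambda-a})_+\qquad\text{for all }\lambda .
$$
If $b>a$, this fails at $\lambda=a$. If $b<0$, the left side diverges as $\lambda\to-\infty$.

If $0\le b\le a$, the left side is nonzero only for $\lambda<2b-a\le b$. There the first factor is at most $1$, while $e^{b-a}\le1$ and $e^{\lambda-b}\ge e^{\lambda-a}$. So the inequality holds, and the ratio of its sides is (7). ∎

**Proof of Proposition 4.** Drop the index $j$ and let $a=-\log\alpha_{j-1}$. By (11), we may assume $v>0$. Let $U=(\lambda(X)-a)/v$. This is the distance from $X$ to $\{\lambda=a\}$ in units of $\sigma$, and by (11) its law is the same for every block-optimal verifier.

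By Proposition 1, $\hat X$ and $X$ lie on opposite sides of that hyperplane, so $D\ge U$. The boundary reflection has $D=2U$. This proves part 2.

The density of $U$ on $(0,\infty)$ is proportional to
$$
\varphi(u+a/v-v/2)(1-e^{-vu})\ \propto\ e^{-au/v}\big[\varphi(u-v/2)-\varphi(u+v/2)\big].
$$
A decreasing weight cannot increase the mean, so it suffices to take $a=0$. The bracket has integral $G=2\Phi(v/2)-1$ and first moment $v/2$ on $(0,\infty)$. Hence
$$
\mathbb ED\le \frac vG=v+\frac{v(1-G)}{G}\le v+\sqrt{2\pi},
$$
where we used $1-G\le e^{-v^2/8}$ and $G\ge ve^{-v^2/8}/\sqrt{2\pi}$. This proves part 1.

Under the product plan, the $z$-coordinates of $\hat X$ and $X$ are independent standard Gaussians in $d-1$ dimensions. This proves part 3. ∎

## Appendix C: The Limit for Open-Loop Drafters

We replace the random mismatches by deterministic ones, one at a time, as in Lindeberg's method. We use the Gaussian Poincaré inequality: a $C$-Lipschitz function of a standard Gaussian vector has variance at most $C^2$ (Boucheron et al., 2013, Chapter 3).

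**Lemma 8.** *Let $0<A\le1$, $A'>0$ and $W\sim\mathcal N(0,1)$. The function $F(v)=\mathbb E\min\{A,A'e^{vW-v^2/2}\}$ is nonincreasing and $(2\pi)^{-1/2}$-Lipschitz on $[0,\infty)$.*

*Proof.* For $v>0$, put $z=v^{-1}\log(A/A')+v/2$. Then $F(v)=A(1-\Phi(z))+A'\Phi(z-v)$. Since $A'\varphi(z-v)=A\varphi(z)$, differentiation gives $F'(v)=-A\varphi(z)$. Finally, $F$ is continuous at $0$. ∎

Conditioning on all but one $W_l$ shows that $S_j$ and $\tilde S_j$ have these two properties in each coordinate. For $\tilde S_j$, note that $2\Phi(-u/2)=\mathbb E\min\{1,e^{uW-u^2/2}\}$.

**Proof of Proposition 5.** Unrolling the recursion gives $\alpha_j=\min_{0\le i\le j}\prod_{l=i+1}^j\ell_l$. Change measure to the target chain $\bar X$, whose innovations we call $\xi_l$. Along this chain,
$$
\zeta_l:=\frac{p_l(\bar X_l)}{q_l(\bar X_l)}=e^{v_lW_l-v_l^2/2},\qquad W_l=e_l^\top\xi_l,\qquad v_l=\theta_{k+l-1}\|w_l-s_{k+l-1}(\bar X_{l-1})\|.
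$$
Each $W_l$ is standard normal and independent of $\xi_{1:l-1}$. Block-optimal and sample verification give, respectively,
$$
\mathbb P(\tau>j)=\mathbb E\min_{0\le i\le j}\prod_{l\le i}\zeta_l,\qquad \mathbb P(\tau>j)=\mathbb E\prod_{l\le j}\min\{1,\zeta_l\}.
$$

Replace $v_l$ by $u_l$ in the order $l=j,j-1,\dots,1$. At stage $l$, either integrand has the form $\min\{A,A'\zeta_l\}$ with $0<A\le1$ and $A'>0$. The triple $(A,A',v_l)$ is a function of $\xi_{1:l-1}$ and $W_{l+1:j}$, so it is independent of $W_l$. By Lemma 8, the stage changes the expectation by at most $\mathbb E|v_l-u_l|/\sqrt{2\pi}$.

As a function of $\xi_{1:l-1}$, the state $\bar X_{l-1}$ is $\bar\sigma\Lambda^\gamma\sqrt\gamma$-Lipschitz. Hence $v_l$ is $\kappa\sqrt\gamma$-Lipschitz and $\operatorname{Var}v_l\le\kappa^2\gamma$. Since $u_l^2=\mathbb Ev_l^2$ and $v_l\ge0$, we have $(u_l-\mathbb Ev_l)^2\le u_l^2-(\mathbb Ev_l)^2=\operatorname{Var}v_l$. Therefore $\mathbb E(v_l-u_l)^2\le2\kappa^2\gamma$. Summing over at most $\gamma$ stages bounds the total error by $\kappa\gamma^{3/2}$.

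For any valid verifier, (3) now gives
$$
\mathbb E\tau=\sum_{j=0}^\gamma\mathbb P(\tau>j)\le B(u)+\kappa\gamma^{5/2}.
$$
The bias–variance decomposition gives $u_j\ge u_j^*$, so $B(u)\le B(u^*)$. ∎

## Appendix D: The Checked Free Drafter

**Proof of Proposition 6.** The draft with score $w'$ and noise $Z'$ equals the draft with score $w$ and noise $Z'+\omega$. Given the history, $\omega$ is fixed. Step 3 is the reflection maximal coupling of $\mathcal N(\omega,I)$ with $\mathcal N(0,I)$. Thus $Z\sim\mathcal N(0,I)$ given the history, and a second call has probability
$$
2\Phi(\|\omega\|/2)-1\le\|\omega\|/\sqrt{2\pi}.
$$

The draft entering Step 4 therefore has the law of the Frozen Drafter. The noise $Z_{\gamma+1}$ is independent of the first $\gamma$ positions and of their verification, so the extra step has the target law. Each round has the law of a frozen round with block verification. This proves exactness and the claim about $R$. Clearly $N\le2R$.

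For a round that is not the last, put $D=\|X_\tau-\hat X_\tau\|/\sigma_{k+\tau-1}$. The next round has $\|\omega\|\le\kappa\sqrt{\gamma+1}\,D$. If $\tau\le\gamma$, Proposition 4 bounds the conditional mean of $D$ by $v_\tau+\sqrt{2\pi}$. If $\tau=\gamma+1$, then $D=v_\tau$. In both cases $\hat X_{\tau-1}=Y_{k+\tau-1}$, so
$$
v_\tau\le\bar\theta\,\|s_k(Y_k)-s_{k+\tau-1}(Y_{k+\tau-1})\|\le\bar\theta\sum_{i=k+1}^{k+\tau-1}\|s_i(Y_i)-s_{i-1}(Y_{i-1})\|.
$$
These index ranges are disjoint across rounds. Allowing one additional call for the first round, we get
$$
\mathbb EN\le\mathbb ER+1+\frac{\kappa\sqrt{\gamma+1}}{\sqrt{2\pi}}\big(\sqrt{2\pi}\,\mathbb ER+K\bar v\big).
$$
The result follows from $K\le(\gamma+1)R$. ∎

## Appendix E: Proof of Proposition 7

Constants below may depend on $\varepsilon,\gamma,\nu$. In this model,
$$
\sigma^2=2\delta\varepsilon^2,\qquad \theta\sigma=\delta(1+\varepsilon^2),\qquad m^q(y)=\eta y,\quad \eta=1-\sigma^2/2 .
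$$
For large $K$ we take $L=\Lambda=1$. Then $\kappa=\theta\sigma\to0$ and $\kappa^2d\to\nu$. Each $Y_k$ is a centered isotropic Gaussian with coordinate variance at most $2$. Consequently,
$$
\mathbb E\|Y_k\|=O(\sqrt d),\qquad \mathbb E\|Y_{k+1}-Y_k\|/\sigma=O(\sqrt d). \tag{14}
$$
At most $\gamma$ rounds start with $k+\gamma\ge K$. They contribute $O(1)$ to the counts of rounds and steps.

**The upper limit.** Whatever the starting state,
$$
(u_j^*)^2=\kappa^2d\sum_{i=0}^{j-2}\eta^{2i}\to\nu(j-1).
$$
By (8), each untruncated round has conditional mean progress at most $B_0+o(1)$, uniformly in the history. Summing over rounds gives $K\le(B_0+o(1))\mathbb ER+O(1)$, as required.

**The age of the reused score.** For the samplers (a)–(d), round $r$ uses $w_j=-y^\circ$ for some point $y^\circ$. Put $\rho_r=\|Y_k-y^\circ\|/\sigma$. Assign the round a type $t_r$ as follows:

- $t_r=0$ for a frozen round, the first round, or a free round after a reflection;
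- $t_r=1$ for a free round after a full acceptance;
- $t_r=2$ for a free round after a Decomposition draw.

We claim that
$$
\mathcal E:=\mathbb E\sum_r\big|\rho_r-\sqrt{t_rd}\,\big|=o(K\sqrt d). \tag{15}
$$
Frozen rounds and the first round have $\rho_r=0$, so they contribute nothing.

After a full acceptance, $\rho_{r+1}=\|\xi-\sigma Y_{k+\gamma}/2\|$ for a fresh standard Gaussian $\xi$. We have $\mathbb E\big|\|\xi\|-\sqrt d\,\big|=O(1)$. By (14), these rounds contribute $O(K+K\sigma\sqrt d)$ in total.

After a rejection at $j$, the component of $(X_j-\hat X_j)/\sigma$ along $e_j$ is
$$
e_j^\top(X_j-m^q)/\sigma-e_j^\top Z_j-v_j .
$$
Given the prefix, the law of $X_j$ restricted to $\{\tau=j\}$ is at most $q_j$, and that of $\hat X_j$ is at most $p_j$. On this event, each of the first two terms therefore has expected absolute value at most $1$.

The orthogonal component vanishes for a reflection. For Decomposition, it is the projection of $\xi-Z_j$ onto $e_j^\perp$, with $\xi$ a fresh Gaussian. For each fixed $j$, the norm of this projection has the law of $\sqrt2\,\chi_{d-1}$, whose mean absolute deviation from $\sqrt{2d}$ is $O(1)$.

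Summing over $j\le\gamma$, and conditioning on the history before round $r$, we obtain
$$
\mathbb E\big[\,|\rho_{r+1}-\sqrt{t_{r+1}d}\,|\,;\ \tau\le\gamma\big]\le O(1)+\mathbb E[v_\tau;\ \tau\le\gamma].
$$
Also,
$$
v_\tau=\theta\|Y_{k+\tau-1}-y^\circ\|\le\kappa\Big(\rho_r+\sum_{i=k+1}^{k+\tau-1}\|Y_i-Y_{i-1}\|/\sigma\Big).
$$
Induction over the at most $K$ rounds shows that $\mathcal E<\infty$. Summing over rounds and using (14) gives
$$
\mathcal E\le o(K\sqrt d)+\kappa\big(\mathcal E+O(K\sqrt d)\big).
$$
Since $\kappa\to0$, this proves (15).

**The law of one round.** The quantities $u_j$ in Proposition 5 satisfy
$$
u_j^2=\kappa^2d\left(\frac{\|\eta^{j-1}Y_k-y^\circ\|^2}{\sigma^2d}+\sum_{i=0}^{j-2}\eta^{2i}\right).
$$
Since $1-\eta^{j-1}\le\gamma\sigma^2/2$, the triangle inequality gives
$$
|u_j-u_j^{(t_r)}|\le O\!\left(\frac{|\rho_r-\sqrt{t_rd}\,|+\sigma\|Y_k\|}{\sqrt d}\right)+o(1),
$$
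with a deterministic $o(1)$. Combine this with Proposition 5, Lemma 8, (14) and (15). The conditional probability of $\{\tau>j\}$ in round $r$ equals $S_j^{(t_r)}$, or $\tilde S_j^{(t_r)}$ in case (c), up to errors whose absolute values have expected sum $o(K)$ over all rounds.

**Frozen and checked rounds.** All frozen rounds have type $0$. Hence $K=B_0\mathbb ER+o(K)$, and two calls per round give (a). In Proposition 6, (14) gives $\bar v=O(\kappa\sqrt d)=O(1)$. So Algorithm 2 has $\mathbb EN=(1+o(1))\mathbb ER$, which gives (e).

**Free rounds.** Let $t^\circ$ be the type that follows a rejection. It is $2$ in case (b) and $0$ in case (d). Consider the chain on $\{1,t^\circ\}$ that moves from $t$ to $1$ with probability $S_\gamma^{(t)}\in(0,1)$. Its stationary mass at $1$ and its stationary mean progress are
$$
\varpi=\frac{S_\gamma^{(t^\circ)}}{1-S_\gamma^{(1)}+S_\gamma^{(t^\circ)}}\in(0,1),\qquad \bar B=\varpi B_1+(1-\varpi)B_{t^\circ}.
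$$
The chain is irreducible, so there is a function $H$ solving
$$
B_t+S_\gamma^{(t)}H(1)+(1-S_\gamma^{(t)})H(t^\circ)=\bar B+H(t),\qquad t\in\{1,t^\circ\}.
$$

Sum $\tau_r+H(t_{r+1})-H(t_r)$ over the untruncated rounds after the first. The sum telescopes to $K+O(1)$. By the law of one round, its expectation is $\bar B\,\mathbb ER+o(K)$. There are $R+1$ calls, so the speedup tends to $\bar B$.

In case (b), $\bar B$ lies strictly between $B_2$ and $B_1$. Here $B_2<B_1$ because every $S_j$ is nonincreasing and $S_1(u)=2\Phi(-u_1/2)$ is strictly decreasing.

In case (d), $u_1^{(0)}=0$ gives $S_j^{(0)}=S_{j-1}^{(1)}$ for $j\ge1$. Hence $B_0=B_1+1-S_\gamma^{(1)}$, and substitution yields $\bar B=\Psi(S^{(1)})$. The same argument with $\tilde S$ gives (c).

**Comparisons.** We have $\Psi(S^{(1)})>B_1>B_0/2$, so (d) exceeds (a) and (b).

For positive numbers $\zeta_l$,
$$
\min_{0\le i\le j}\prod_{l\le i}\zeta_l\ge\prod_{l\le j}\min\{1,\zeta_l\},
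$$
and the inequality is strict for $j=2$ when $\zeta_1>1>\zeta_2$. Thus $S_j^{(1)}\ge\tilde S_j^{(1)}$ for all $j$, strictly at $j=2$. Put $x=(1-S_\gamma)/(1-S_\gamma+S_{\gamma-1})\in(0,1)$. The partial derivatives of $\Psi$ in $S_{\gamma-1}$ and $S_\gamma$ are $1-x^2$ and $(1-x)^2$, and the others equal $1$. All are positive, so (d) exceeds (c).

To bound $B_0$, restrict the minimum defining $S_{j+2}^{(0)}$ to $i\ge2$. The first two factors then come out of the minimum. They have mean one and are independent of the rest, so $S_{j+2}^{(0)}\le S_j^{(2)}$ for $j\le\gamma-2$. Summing gives $B_0\le B_2+2$.

Finally, for $j,t\ge1$ we have $\tilde S_j^{(t)}\le S_j^{(t)}\le2\Phi(-\sqrt\nu/2)$, which tends to $0$ as $\nu\to\infty$. Hence $B_1$ and $B_2$ tend to $1$. Since $\gamma\ge2$, the quantities $B_0$, $\Psi(S^{(1)})$ and $\Psi(\tilde S^{(1)})$ all tend to $2$. ∎
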